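# Which capacities make single-item lot-sizing tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the sets of production capacities for which single-item lot-sizing is tractable. The model has setup costs, linear production and holding costs and inventory bounds, with no backlogging and no lower bounds on production. Capacities are drawn from a prescribed set, in any order and with repetitions. The answer depends on one quantity, the *width*: the largest number of sums of capacities, all at least $c$, that fit in an interval of length $c$. An exact time decomposition solves the problem in time polynomial in the input length and the width. Conversely, every set of large width encodes exact cover problems. It follows unconditionally that polynomial-size linear formulations of the convex hull exist if and only if the width is polynomial. Under a non-uniform exponential time hypothesis, the same criterion, with bit lengths taken into account, characterizes polynomial-time solvability. For example, the capacities $\lfloor\theta^i\rfloor$, with $\theta>1$, admit polynomial-size formulations exactly when $\theta$ is a Pisot or a Salem number. We also give the classification when the spacing of setups is constrained.

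## 1. Introduction

German, Cambazard, Gayon and Penz [8] introduced the global constraint LotSizing in order to bring lot-sizing algorithms into constraint programming. Its cost-based filtering uses dynamic programming over inventory levels. When there are too many levels, it falls back on a time decomposition that gives only a lower bound. Some loss is unavoidable, because the problem is NP-hard. Yet the capacities of a plant come from a particular list of machines, shifts or containers. This leads to the question studied here: for which lists is exact reasoning possible at polynomial cost, whatever the demands and costs?

**The capacitated single-item lot-sizing problem.** Problem $(L)$ asks for a cheapest way to meet demands $d_1,\dots,d_T$. Period $t$ can produce up to $\alpha_t$ units once a setup cost is paid. Production and storage have linear costs, and each inventory level must lie in a given domain, which may have holes.

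Let $A$ be a finite nonempty set of positive integers. Write $A_{\ge c}$ for its elements that are at least $c$, and $\Sigma_T(A)$ for the set of sums of at most $T$ of its elements, with repetitions allowed.

**Definition 1.** The *width* of $A$ over $T$ periods is
$$\omega(A,T)=\max_{c\in A}\ \max_{z\in\mathbb R}\ \bigl|\Sigma_T(A_{\ge c})\cap[z,z+c)\bigr|.$$

We show that the width determines the complexity of $(L)$ up to a polynomial.

- Every instance with $T$ periods and capacities in $A$ can be solved in time polynomial in the input length and $\omega(A,T)$. Its convex hull has a linear formulation of comparable size (Theorem 1).
- For every $A$ and $T\ge\max\{|A|,2\}$, instances with capacities in $A$ and $O(T^7)$ periods encode all exact cover problems with sets of size at most three on $\frac15\log_2\omega(A,T)-O(\log T)$ points (Theorem 2). No auxiliary capacity is needed.

Together these statements classify all sets of capacities, finite or infinite (Theorem 3). The classification is unconditional for linear formulations. For running times, the lower bound uses a non-uniform exponential time hypothesis.

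**Literature review.** Constant capacities give a polynomial problem [5], and general capacities an NP-hard one [6]. The closest work is the recent grid theory of Mehiri, Absi and Suzanne [12]. They obtain polynomial algorithms when a bounded additive dimension keeps the total number of capacity sums polynomial. They also treat concave costs and minimum order quantities, which we do not. Their condition is sufficient, and they point out that powers of two already give an exponential grid. The width counts sums only locally, and for powers of two it equals one.

Arithmetic structure has also been exploited in simpler models: knapsacks and mixing sets with divisible coefficients [14, 3], and knapsacks with few significant digits [13]. Our algorithm uses two familiar ideas. It treats large coefficients first, as decision diagrams for one linear constraint do [4]. It also recurses on intervals across scales, as in priority line cover [2].

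Lower bounds are known for the size of formulations of knapsack polytopes [15]. Heeger and Hermelin [9] prove W[1]-hardness, in the number of distinct processing times, for the closely related problem of minimizing the weighted number of tardy jobs. Like them, we force choices by combining prefix constraints with rapidly decreasing weights. These reductions design their own numbers. Ours must work with whatever numbers are prescribed, and we know of no earlier lot-sizing lower bound of this kind.

Section 2 fixes notation. Sections 3 and 4 prove the upper and lower bounds. Section 5 derives the classification and its consequences. Section 6 adds side constraints.

## 2. Preliminaries

### 2.1. Formulation

All data are nonnegative integers. The variables are the production $X_t$, the inventory $I_t$ and the setup indicator $Y_t$. Problem $(L)$ is
$$\min\ \sum_{t=1}^T(p_tX_t+h_tI_t+s_tY_t)$$
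subject to $I_0=0$ and, for $t=1,\dots,T$,
$$I_{t-1}+X_t=d_t+I_t,\quad 0\le X_t\le\alpha_tY_t,\quad I_t\in J_t,\quad X_t\in\mathbb Z,\quad Y_t\in\{0,1\}.$$
Each $J_t$ is a nonempty finite union of disjoint bounded closed intervals with integer endpoints, and $J_T=\{0\}$. Let $N\ge T$ be the total number of these intervals.

A feasible solution is called a *plan*, and $\mathcal P$ denotes the convex hull of the plans. An *extended formulation* of size $m$ is a polyhedron, described by $m$ inequalities and any number of equations, of which $\mathcal P$ is an affine image.

Put $D_t=d_1+\dots+d_t$ and $P_t=X_1+\dots+X_t$. The inventory constraints become
$$P_t\in S_t:=J_t+D_t,\qquad S_0:=\{0\}.$$
An *endpoint* of $S_t$ is an endpoint of one of its intervals. An instance is *plain* if $J_t=[0,D_T]$ for all $t<T$. This is the classical problem without inventory bounds.

### 2.2. Regeneration intervals

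Period $t$ is *fractional* if $0<X_t<\alpha_tY_t$. The following property goes back to [5].

**Property 1.** *Take a vertex of $\mathcal P$ and cut the horizon at every $t$ for which $P_t$ is an endpoint of $S_t$. Each resulting interval $(u,v]$ contains at most one fractional period.*

*Proof.* Suppose that $t<t'$ are fractional periods of one interval. None of $P_t,\dots,P_{t'-1}$ is an endpoint. One unit of production can therefore be moved from $t$ to $t'$, or from $t'$ to $t$. The vertex is the midpoint of the two resulting plans, a contradiction. ∎

### 2.3. Exact cover

A *3-family* on $r$ points is a nonempty family $\mathcal F$ of distinct nonempty subsets of $\{1,\dots,r\}$, each of size at most three. An *exact cover* is a subfamily that partitions the points. Note that $|\mathcal F|\le\sum_{F\in\mathcal F}|F|\le r^3$.

When $\mathcal F$ consists of all pairs and $r$ is even, the exact covers are the perfect matchings of $K_r$. Rothvoss [16] proved that every extended formulation of their convex hull has size $2^{\Omega(r)}$.

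For running times we use the following hypothesis.

**(H)** *There is $\kappa>0$ such that, for all large $r$, every Boolean circuit deciding whether a 3-family on $r$ points has an exact cover has size at least $2^{\kappa r}$.*

By sparsification [10] and the standard reduction, (H) follows from the same statement for 3-SAT on $r$ variables. That statement is a non-uniform version of the exponential time hypothesis.

## 3. An exact time decomposition

**Theorem 1.** *Consider an instance with $T$ periods and capacities in $A\cup\{0\}$, and let $\omega=\omega(A,T)$. Any linear function can be minimized over its plans in time polynomial in the input length and $\omega$. Moreover, $\mathcal P$ has an extended formulation of size $O(N^5T^6\omega^4)$.*

We decide the periods in order of decreasing capacity. At each stage, some inventory constraints are certain to hold whatever the remaining periods do, and they can be forgotten. The other constraints cut the horizon into independent intervals. The width bounds the number of values that can occur at the cuts. The proof does not use the signs of the demands.

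### 3.1. Sub-problems

A sub-problem is specified by times $u<f\le v$, endpoints $a$ of $S_u$ and $b$ of $S_v$, and a value $y_f\in\{0,1\}$. Its solutions are the plans on $(u,v]$ with $P_u=a$, $P_v=b$ and $Y_f=y_f$, in which every period $t\ne f$ takes one of three *options*:
$$(X_t,Y_t)\in\{(0,0),\ (0,1),\ (\alpha_t,1)\}.$$
There are $O(N^2T)$ sub-problems. By Property 1, every vertex of $\mathcal P$ is a concatenation of solutions of sub-problems.

Fix a sub-problem. List its periods other than $f$ as $\tau_1,\dots,\tau_n$, with capacities $c_1\ge\dots\ge c_n$. Put $\rho_k=\sum_{i>k}c_i$. We treat the bound on $X_f$ as one more constraint, indexed by $*$, with $S_*=[0,\alpha_fy_f]$. For $u\le t\le v$, define
$$\delta_k(t)=\mathbf 1_{\tau_k\le t}-\mathbf 1_{f\le t},\qquad\delta_k(*)=-1.$$
Let $P^0_t=a$ for $t<f$, $P^0_t=b$ for $t\ge f$, and $P^0_*=b-a$. If period $\tau_k$ produces $x_k$, put
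$$P^k_t=P^{k-1}_t+\delta_k(t)x_k,\qquad t\in\{u,\dots,v,*\}.$$
Thus period $f$ initially produces everything, and stage $k$ transfers $x_k$ units from $f$ to $\tau_k$. At the end, $P^n_t=P_t$ and $P^n_*=X_f$.

### 3.2. Safe and critical values

**Definition 2.** A value $q$ is *$k$-safe* at $t$ if $[q-\rho_k,q+\rho_k]\subseteq S_t$. It is *$k$-critical* at $t$ if this interval contains an endpoint of $S_t$.

If $|q'-q|\le c_k$, the interval of $q'$ at stage $k$ lies inside the interval of $q$ at stage $k-1$. Hence:

- **(a)** if $q$ is $(k-1)$-safe, then $q'$ is $k$-safe;
- **(b)** if $q'$ is $k$-critical, then $q$ is $(k-1)$-critical.

For a solution of the sub-problem, the interval of $P^k_t$ contains $P^n_t\in S_t$. Hence:

- **(c)** $P^k_t$ is $k$-safe or $k$-critical.

Define lists of candidate values by $V_0(t)=\{P^0_t\}$ and
$$V_k(t)=\{q,\ q+\delta_k(t)c_k\ :\ q\in V_{k-1}(t)\text{ is $(k-1)$-critical at }t\}.$$

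**Lemma 1.** *The size of $V_k(t)$ is at most $4T\omega$ times the number of endpoints of $S_t$.*

*Proof.* Let $k\ge1$. It suffices to show that at most $2T\omega$ elements of $V_{k-1}(t)$ lie within $\rho_{k-1}$ of a given endpoint. This is clear if $\rho_{k-1}=0$, so assume $c_k>0$.

For fixed $t$, all nonzero $\delta_i(t)$ have the same sign. Therefore $V_{k-1}(t)$ is contained in a translate of $\Sigma_T(A_{\ge c_k})$ or of its negative. Since $2\rho_{k-1}<2Tc_k$, the range in question is covered by $2T$ half-open intervals of length $c_k$. Each contains at most $\omega$ of these values. ∎

### 3.3. Dynamic programming

A *state* is a tuple $(k;t,q;t',q';z)$ with
$$u\le t<t'\le v,\qquad q\in V_k(t),\qquad q'\in V_k(t'),\qquad z\in V_k(*)\cup\{\bot\}.$$
We require $z=\bot$ when $f\notin(t,t']$. States are derived by the following rules. A rule applies only if its conclusion is a state.

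1. **Start.** Derive $(0;t-1,P^0_{t-1};t,P^0_t;z)$, where $z=b-a$ if $t=f$ and $z=\bot$ otherwise.
2. **Insert.** From $(k-1;t,q;t',q';z)$ and an option $(x,y)$ of $\tau_k$, derive
$$(k;\ t,q+\delta_k(t)x;\ t',q'+\delta_k(t')x;\ z-x),$$
with the convention $\bot-x=\bot$. The option is *recorded* if $\tau_k\in(t,t']$.
3. **Join.** From $(k;t,q;j,w;z_1)$ and $(k;j,w;t',q';z_2)$, where $w$ is $k$-safe at $j$, derive $(k;t,q;t',q';z)$. Here $z=z_1$ if $f\le j$ and $z=z_2$ otherwise.
4. **Release.** In a state of stage $k$ whose entry $z\neq\bot$ is $k$-safe at $*$, replace $z$ by $\bot$.

The *goal* is $(n;u,a;v,b;\bot)$. A *derivation* is a tree of rule applications.

**Lemma 2.** *The options recorded by a derivation of the goal define a solution of the sub-problem. Every solution arises in this way.*

*Proof.* We show by induction that a derivation of $(k;t,q;t',q';z)$ records exactly one option $(x_i,y_i)$ for each $\tau_i\in(t,t']$ with $i\le k$. We show at the same time that there is an integer $\xi$, equal to zero if $f\notin(t,t']$, such that the numbers
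$$\pi_j=q+\sum_{i\le k,\ t<\tau_i\le j}x_i+\xi\,\mathbf 1_{t<f\le j}$$
satisfy the following conditions:

- $\pi_{t'}=q'$, and $\pi_j$ is $k$-safe at $j$ for $t<j<t'$;
- if $f\in(t,t']$, then $\xi=z$ when $z\ne\bot$, and $\xi$ is $k$-safe at $*$ when $z=\bot$.

This is immediate for Start, Join and Release. For Insert, replace $\xi$ by $\xi-x$ if $f\in(t,t']$. Then $\pi_j$ changes by
$$x\bigl(\delta_k(t)+\mathbf 1_{t<\tau_k\le j}-\mathbf 1_{t<f\le j}\bigr)=x\,\delta_k(j),$$
and (a) preserves safety. At the goal, the conditions say that the recorded options and $X_f=\xi$ form a solution.

Conversely, fix a solution. Call an index $t\in\{u,\dots,v,*\}$ *$k$-listed* if $k=0$ or $P^{k-1}_t$ is $(k-1)$-critical. By (b), a $k$-listed index is listed at all earlier stages, so $P^k_t\in V_k(t)$. If $t$ is not $k$-listed, then $P^{k-1}_t$ is $(k-1)$-safe by (c), and $P^k_t$ is $k$-safe by (a).

Let $t<t'$ be $k$-listed, and suppose that $P^k_j$ is $k$-safe for all $t<j<t'$. Put $z_k=P^k_*$ if $f\in(t,t']$ and $P^k_*$ is not $k$-safe, and $z_k=\bot$ otherwise. We claim that $(k;t,P^k_t;t',P^k_{t'};z_k)$ has a derivation that records the options of our solution. The proof is by induction on $k$, then on $t'-t$.

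- If some $j$ with $t<j<t'$ is $k$-listed, apply Join at $j$.
- If there is no such $j$ and $k=0$, then $t'=t+1$. Apply Start, followed by Release if possible.
- Otherwise $k\ge1$, every intermediate $P^{k-1}_j$ is $(k-1)$-safe, and $t,t'$ are $(k-1)$-listed. Apply Insert to their state of stage $k-1$, with the option that our solution takes at $\tau_k$. If $z_{k-1}=\bot$, then $z_k=\bot$ by (a). If $z_{k-1}\ne\bot$, it is $(k-1)$-critical by (c), so $z_{k-1}-x_k\in V_k(*)$. Finish with Release if possible.

The times $u$ and $v$ are always listed, since $P^k_u=a$ and $P^k_v=b$ are endpoints. As $\rho_n=0$, all final values are $n$-safe. The claim therefore yields the goal. ∎

### 3.4. Combining the sub-problems

*Proof of Theorem 1.* Take a separate copy of the rules for each sub-problem. Add a state $[v,b]$ for every endpoint $b$ of every $S_v$, and a rule without premises that derives $[0,0]$. For each sub-problem, add a rule that derives $[v,b]$ from $[u,a]$ and the goal of that sub-problem.

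Attach to every rule $\gamma$ a vector $w_\gamma$ in $(X,Y)$-space. Recording $(x,y)$ at $\tau_k$ adds $x$ to $X_{\tau_k}$, $-x$ to $X_f$ and $y$ to $Y_{\tau_k}$. Passing from $[u,a]$ to $[v,b]$ adds $b-a$ to $X_f$ and $y_f$ to $Y_f$. All other vectors are zero. The inventory is an affine function of $X$, so we may work in this space. By Lemma 2 and Property 1, the vectors of any derivation of $[T,D_T]$ add up to a plan, and every vertex of $\mathcal P$ is obtained.

By Lemma 1, each stage of each sub-problem has $O((NT\omega)^3\,T\omega)$ rules. The total is $O(N^5T^6\omega^4)$. The rules are acyclic: within a sub-problem, order the states by $k$, then by $t'-t$, with $z=\bot$ last. Delete the states that cannot be derived and the rules involving them. If $[T,D_T]$ is deleted, there is no plan. Otherwise, for a linear objective $\ell$, dynamic programming computes the least cost $F(s)$ of a derivation of each state $s$. This gives the algorithm.

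For the formulation we follow Martin, Rardin and Campbell [11]. Introduce a variable $\lambda_\gamma\ge0$ for each rule, and impose for each state $s$
$$\sum_{\gamma\text{ concludes }s}\lambda_\gamma-\sum_{\gamma\text{ has premise }s}\lambda_\gamma=\mathbf 1_{s=[T,D_T]}.$$
Counting the rules of a derivation gives a feasible $\lambda$. Hence the image of $\lambda\mapsto\sum_\gamma\lambda_\gamma w_\gamma$ contains $\mathcal P$. For every $\ell$ and $\gamma$,
$$\ell(w_\gamma)\ge F(\text{conclusion of }\gamma)-\sum_{s\text{ premise of }\gamma}F(s).$$
Multiplying by $\lambda_\gamma$ and summing gives $\ell(\sum_\gamma\lambda_\gamma w_\gamma)\ge F([T,D_T])=\min_{\mathcal P}\ell$. Since $\ell$ is arbitrary, the image equals $\mathcal P$. ∎

## 4. A lower bound for every set of capacities

**Definition 3.** A plain instance, together with an integer $\overline C$, *encodes* a 3-family $\mathcal F$ if:

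- it has only setup costs, and every plan costs at least $\overline C$;
- the plans of cost $\overline C$, projected onto suitable setup variables, give exactly the incidence vectors of the exact covers of $\mathcal F$.

In that case the convex hull of the exact covers is a projection of a face of $\mathcal P$.

**Theorem 2.** *Let $T\ge\max\{|A|,2\}$ and $r\ge1$, and suppose that*
$$\omega(A,T)\ge 2\cdot10^4\,T^{14}\,32^r.$$
*Then every 3-family $\mathcal F$ on $r$ points is encoded by an instance with capacities in $A$ and at most $21T^7$ periods. The instance can be computed from $\mathcal F$ in time polynomial in $T$ and $\log\max A$, given advice of polynomial length that depends only on $A$, $T$ and $r$.*

A large width provides many small differences between sums of large capacities. We use these differences as the numbers of a subset sum problem. The difficulty is to force a long block of periods to produce one of exactly two prescribed sums.

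### 4.1. Switches

**Definition 4.** A *switch of clearance $\eta>0$* is a sequence $x_1,\dots,x_m$ with $|x_j|\in A$, $|x_j|\ge\eta$ and $x_1>0$, whose partial sums $g_j=x_1+\dots+x_j$ satisfy
$$|g_j|\ge\eta\quad\text{and}\quad x_{j+1}g_j<0\qquad(1\le j<m).$$
Its *value* is $g_m$.

A switch describes two production trajectories. One uses the positive terms and the other uses the negative terms. After the first step, each capacity goes to the trajectory that is behind.

**Lemma 3.** *Consider switches of clearance $\eta$ and total length $T'$, with values $v_1,\dots,v_n\ge0$ such that $\sum_iv_i<\eta$. Let $V\ge0$ be an integer. One can construct in polynomial time a plain instance with $T'$ periods, capacities in $A$ and only setup costs, and a lower bound $\overline C$ on its cost, such that the plans of cost $\overline C$ project onto*
$$\Bigl\{z\in\{0,1\}^n:\ \sum_iz_iv_i=V\Bigr\}.$$

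*Proof.* Write the switches one after another. A term $x$ gives a period of capacity $|x|$. For $z\in\{0,1\}^n$ and a period $t$ of switch $i$, put $Y_t(z)=z_i$ if its term is positive and $Y_t(z)=1-z_i$ otherwise. Let $P_t(z)=\sum_{\tau\le t}\alpha_\tau Y_\tau(z)$. If $t$ is the $j$th period of switch $i$, then
$$P_t(z)=P_t(0)+\mu+z_ig_j,\qquad\text{where }\mu=\sum_{i'<i}z_{i'}v_{i'}\in[0,\eta).\tag{1}$$
Define the cumulative demands by
$$D_t=\min_zP_t(z)=P_t(0)+\min\{0,g_j\}\quad(t<T'),\qquad D_{T'}=P_{T'}(0)+V.$$
We have $D_{T'}\ge\min_zP_{T'}(z)$, and each $P_t(z)$ is nondecreasing in $t$. The demands are therefore nonnegative. Producing at full capacity with setups $Y(z)$ gives a plan exactly when $\sum_iz_iv_i=V$.

Now take any plan, and let $z_i$ be its setup variable in the first period of switch $i$. Suppose that $X_t=\alpha_tY_t$ for all $t$, but $Y\ne Y(z)$. Let $t$ be the first period in which they differ. It is the $(j+1)$st period of some switch $i$, with $j\ge1$. We claim that $Y_t=1$ and $Y_t(z)=0$.

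Otherwise $Y_t=0$ and $Y_t(z)=1$, so $P_t=P_{t-1}(z)$. There are two cases.

- If $g_j>0$, the term of period $t$ is negative, so $z_i=0$. By (1), $P_t=P_{t-1}(0)+\mu$. On the other hand, $D_t\ge P_{t-1}(0)+\min\{\alpha_t,g_j\}$.
- If $g_j<0$, the term is positive, so $z_i=1$. By (1), $P_t=P_{t-1}(0)+g_j+\mu$. On the other hand, $D_t\ge P_{t-1}(0)+g_j+\min\{\alpha_t,|g_j|\}$.

Both minima are at least $\eta>\mu$. Hence $P_t<D_t$, a contradiction that proves the claim.

Consider the following affine function of the plan:
$$\Phi=2^{T'}\sum_t(\alpha_tY_t-X_t)+\sum_t2^{T'-t}\bigl(Y_t-Y_t(z)\bigr).$$
The first sum is a nonnegative integer, and the second has absolute value less than $2^{T'}$. If the first sum is zero and $Y\neq Y(z)$, the claim shows that the first nonzero term of the second sum is positive. That term outweighs all later ones. Hence $\Phi\ge0$, with equality exactly when $Y=Y(z)$ and $X_t=\alpha_tY_t$ for all $t$.

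Finally, $\sum_tX_t=D_{T'}$ is constant. Thus $\Phi=\sum_ts_tY_t-\overline C$ for an integer $\overline C$ and integers $s_t>2^{T'}(\alpha_t-1)\ge0$. These are the setup costs. ∎

### 4.2. Independent differences

The next lemma is a variant of the usual greedy construction of dissociated sets.

**Lemma 4.** *Let $E$ be a finite set of at least $2\cdot32^r$ integers, with diameter $\Delta$. There are $\varepsilon_1,\dots,\varepsilon_r\in[\Delta/2,\Delta]$, each a difference of two elements of $E$, such that the only solution of*
$$\sum_in_i\varepsilon_i=\sum_i\varepsilon_i$$
*in nonnegative integers is $n_1=\dots=n_r=1$.*

*Proof.* Every element of $E$ is at distance at least $\Delta/2$ from $\min E$ or from $\max E$. So there are at least $32^r$ distinct differences in $[\Delta/2,\Delta]$.

The number of vectors $m\in\mathbb Z^r$ with $\|m\|_1\le3r$ is at most $2^r\binom{4r}{r}<32^r$. Choose $\varepsilon_1,\varepsilon_2,\dots$ in turn so that $\sum_im_i\varepsilon_i\neq0$ for all such nonzero $m$. This is possible because a vector whose last nonzero entry is $m_k$ excludes only one value of $\varepsilon_k$.

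A nonnegative solution $n$ has $\sum_in_i\le2r$. Hence $\|n-\mathbf 1\|_1\le3r$, which forces $n=\mathbf 1$. ∎

### 4.3. Building switches from the given capacities

*Proof of Theorem 2.* Put $\omega=\omega(A,T)$. Since $|A|\le T$, we have $\omega\le\binom{2T}{T}\le4^T$, and so $r\le T$. Choose $c\in A$ and a set $E_0\subseteq\Sigma_T(A_{\ge c})$ of size $\omega$ and diameter less than $c$.

A *word* is a pair $(a_1,\dots,a_p;\ b_1,\dots,b_q)$ of sequences in $A_{\ge c}$. Its length is $p+q$. Its *partial value* at $(i,j)$, for $0\le i\le p$ and $0\le j\le q$, is
$$(a_1+\dots+a_i)-(b_1+\dots+b_j).$$
Its *value* is the partial value at $(p,q)$. Any difference of two elements of $E_0$ is the value of a word with $p,q\le T$.

*Step 1: two scales below $c$.* Let $K=100T^7$. By the pigeonhole principle, some $E_1\subseteq E_0$ has at least $\omega/K$ elements and diameter $e\le c/K$. In the same way, some $E_2\subseteq E_1$ has at least $\omega/K^2\ge2\cdot32^r$ elements and diameter $\Delta\le e/K$. In particular $e>0$.

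Apply Lemma 4 to $E_2$, and choose words $W_1,\dots,W_r$ with values $\varepsilon_1,\dots,\varepsilon_r$ and $p,q\le T$. Put
$$v_F=\sum_{i\in F}\varepsilon_i,\qquad V=\sum_{i=1}^r\varepsilon_i,\qquad\eta=\frac{e}{80T^4}.$$
By Lemma 4, the binary solutions of $\sum_Fz_Fv_F=V$ are the exact covers. Moreover,
$$\sum_{F\in\mathcal F}v_F\le r^3\Delta\le\frac{e}{100T^4}<\eta<c.\tag{2}$$
It remains to realize each $v_F$ as the value of a switch of clearance $\eta$. Simply concatenating the words $W_i$ would bring the two trajectories too close together. We first separate them by an offset.

*Step 2: an offset.* Let $U$ be the set of all partial values of $W_1,\dots,W_r$. Then $|U|\le r(T+1)^2\le4T^3$.

The number $e$ is a difference of two elements of $E_0$. Hence, for $k=1,\dots,5T^3$, some word of length at most $10T^4$ has value $ke$. Trim this word as follows. As long as a partial value at some $(i,j)\ne(0,0)$ has absolute value less than $2\eta$, delete $a_1,\dots,a_i$ and $b_1,\dots,b_j$.

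Each deletion shortens the word and changes its value by less than $2\eta$. The final value $o_k$ therefore satisfies
$$|o_k-ke|\le10T^4\cdot2\eta=e/4.$$
So the numbers $o_k$ are positive and at least $e/2>4\eta$ apart. Each $u\in U$ satisfies $|o_k+u|<2\eta$ for at most one $k$. As $|U|<5T^3$, one of the trimmed words $H$, of value $o$, has both of the following properties:

- **(i)** every partial value of $H$ except the one at $(0,0)$ has absolute value at least $2\eta$;
- **(ii)** $|o+u|\ge2\eta$ for all $u\in U$.

Also, $0<o<o+\eta\le6T^3e<c$.

If $H=(a_1,\dots,a_p;\ b_1,\dots,b_q)$, let $H^-=(b_q,\dots,b_1;\ a_p,\dots,a_1)$. This word has value $-o$. Its partial value at $(j,i)$ equals $-o$ plus the partial value of $H$ at $(p-i,q-j)$.

*Step 3: the switch for $F$.* Process the word $H$, then the words $W_i$ for $i\in F$, then $H^-$. Keep a running sum $g$, initially zero. Until the current word is exhausted, do the following:

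- if $g\le0$, append the next element of its first sequence, with a plus sign;
- if $g>0$, append the next element of its second sequence, with a minus sign.

The required element always exists. Indeed, the running sum at the end of a word does not depend on the order of its elements, and by (2) it lies in $(0,o+\eta)\subseteq(0,c)$. If $g\le0$ and only elements of the second sequence remained, that sum would be negative. If $g>0$ and only elements of the first sequence remained, it would exceed $c$.

The resulting sequence starts with a positive term and has value $v_F$. All its terms have absolute value at least $c>\eta$. We check its intermediate sums.

- Within $H$, they have absolute value at least $2\eta$, by (i).
- Within a word $W_i$, they have the form $o+u+\mu$ with $u\in U$ and $0\le\mu<\eta$. By (ii), their absolute value is at least $\eta$.
- Within $H^-$, they equal $v_F$ plus a partial value of $H$. Position $(0,0)$ of $H$ is reached only at the very end. By (i) and (2), all earlier sums have absolute value at least $\eta$.

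The rule for appending gives the required signs. We have thus built a switch of clearance $\eta$, value $v_F$ and length at most $20T^4+6T\le21T^4$.

There are at most $T^3$ switches, so Lemma 3 gives the instance. The advice consists of the words $H,W_1,\dots,W_r$. ∎

**Corollary 1.** *There are absolute constants $\delta,K_0>0$ with the following property. If $T\ge\max\{|A|,2\}$ and $\omega(A,T)\ge K_0T^{14}$, then some plain instance with capacities in $A$ and at most $21T^7$ periods has no extended formulation of size less than $(\omega(A,T)/T^{14})^\delta$.*

*Proof.* Apply Theorem 2 to the family of all pairs, with the largest admissible even $r$. Taking faces and projections does not increase the least size of an extended formulation. Rothvoss's theorem gives the bound $2^{\Omega(r)}$, and maximality gives $\omega(A,T)/T^{14}<2\cdot10^4\cdot32^{r+2}$. ∎

## 5. The complexity of the lot-sizing constraint

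### 5.1. Classification

For a nonempty set $\Gamma$ of positive integers, define
$$\omega_\Gamma(T)=\max_{A\subseteq\Gamma,\ |A|\le T}\omega(A,T),\qquad\omega^{\rm bit}_\Gamma(n)=\max_{A\subseteq\Gamma\cap[1,2^n],\ |A|\le n}\omega(A,n).$$
The second function is needed because running times are measured against bit length.

**Theorem 3.** *Consider the instances of $(L)$ with capacities in $\Gamma$.*

1. *Their convex hulls have extended formulations of size $N^{O(1)}$ if and only if $\omega_\Gamma$ is polynomially bounded.*
2. *They can be solved in polynomial time if $\omega^{\rm bit}_\Gamma$ is polynomially bounded. Under (H), this condition is also necessary.*

*Both necessity statements hold already for plain instances with only setup costs.*

*Proof.* Sufficiency is Theorem 1. Necessity in the first statement follows from Corollary 1.

Suppose that a polynomial algorithm exists and that $\omega^{\rm bit}_\Gamma$ is not polynomially bounded. Fix $B>0$. For arbitrarily large $n$, some $A\subseteq\Gamma\cap[1,2^n]$ with $|A|\le n$ has $\omega(A,n)\ge n^{15+5B}$. Theorem 2 then applies with $T=n$ and $r=\lfloor B\log_2n\rfloor$.

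Combining the reduction with the algorithm gives a circuit for exact cover on $r$ points. Its size is $n^{O(1)}=2^{O(r/B)}$, where the constants do not depend on $B$. For large $B$ this contradicts (H). ∎

### 5.2. Filtering

Consider LotSizing with a bound on the total cost only, and with production domains $\{0,\dots,\alpha_t\}$. A value of a variable is *supported* if it occurs in a plan within the cost bound.

**Corollary 2.** *Whether a given value of $X_t$, $I_t$ or $Y_t$ is supported can be decided in time polynomial in the input length and the width. Under (H), this test is polynomial for capacities in $\Gamma$ if and only if $\omega^{\rm bit}_\Gamma$ is polynomially bounded.*

*Proof.* To fix $I_t$, replace $J_t$ by a singleton. To fix $Y_t=0$, set $\alpha_t=0$. To fix $Y_t=1$, pay its setup in advance. To fix $X_t=x$, pay its cost in advance, set $\alpha_t=0$ and subtract $x$ from $d_t$. The algorithm of Section 3 applies in each case.

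Conversely, a plan within the cost bound exists exactly when $Y_1$ has a supported value. The proof of Theorem 3 uses only this decision problem. ∎

### 5.3. Examples

If $\Gamma$ has $k$ elements, then $\omega_\Gamma(T)\le(T+1)^k$. If $\Gamma$ is a divisibility chain, all sums of elements at least $c$ are multiples of $c$, so $\omega_\Gamma(T)=1$. If $\Gamma$ consists of the integers with at most $k$ significant binary digits, these sums are multiples of a power of two exceeding $c/2^k$, so $\omega_\Gamma(T)\le2^k$.

For geometric scales of capacities the boundary is less evident. Recall that a real $\theta>1$ is a *Pisot or Salem number* if it is an algebraic integer whose other conjugates all have modulus at most one. The integers greater than one are included.

**Theorem 4.** *Let $\theta>1$ and $\Gamma=\{\lfloor\theta^i\rfloor:i\ge0\}$. Consider $(L)$ with capacities in $\Gamma$.*

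1. *If $\theta$ is a Pisot or Salem number, the problem is solvable in polynomial time and has polynomial-size extended formulations.*
2. *Otherwise, some plain instances, with arbitrarily large horizon $T$, require extended formulations of size $2^{\Omega(T^{1/7})}$. If in addition $\theta$ is algebraic, there is no polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Thus the ratios $2$ and $(1+\sqrt5)/2$ are tractable, while $3/2$ and $\sqrt2$ are on the hard side. The first part uses Garsia's separation argument [7]. The second uses the known link between the Mahler measure and the number of sums of powers (see [1]). We prove the estimates we need.

*Proof.* 1. Let $\theta$ have degree $d$, and let $c=\lfloor\theta^k\rfloor$ with $k$ minimal. A sum of at most $T$ elements of $\Gamma_{\ge c}$ lies in $(\theta^k\xi-T,\theta^k\xi]$, where $\xi$ is a sum of at most $T$ nonnegative powers of $\theta$. If the sum lies in a given interval of length $c$, then $\xi$ lies in a given interval of length at most $T+1$.

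The difference of two distinct such $\xi$ is a nonzero algebraic integer, so its norm has absolute value at least one. Its images under the other $d-1$ embeddings have modulus at most $2T$. Distinct $\xi$ are therefore at least $(2T)^{1-d}$ apart. Each accounts for at most $T$ integer sums. Hence $\omega_\Gamma(T)=O(T^{d+1})$, and Theorem 1 applies.

2\. For an integer $m\ge2$, let $\Xi_n$ be the set of numbers $\sum_{i<n}n_i\theta^i$ with digits $n_i\in\{0,\dots,m-1\}$. We first find $m$ and $\beta>\theta$ such that $|\Xi_n|=\Omega(\beta^n)$. If $\theta$ is transcendental, take any integer $m=\beta>\theta$.

Otherwise, let $\varphi=a\prod_{j=1}^d(x-\theta_j)\in\mathbb Z[x]$ be the primitive minimal polynomial of $\theta$. Its Mahler measure $M=|a|\prod_j\max\{1,|\theta_j|\}$ exceeds $\theta$, because $\theta$ is neither Pisot nor Salem. Identify polynomials of degree less than $n$ with their coefficient vectors. By Gauss's lemma, digit vectors with the same value differ by an integer combination of $\varphi,x\varphi,\dots,x^{n-d-1}\varphi$.

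Landau's inequality states that the Euclidean norm of a polynomial is at least its Mahler measure. Hence $\|\psi\varphi\|_2\ge M$ for every real monic $\psi$. In other words, each $x^j\varphi$ is at distance at least $M$ from the span of its predecessors.

Complete these $n-d$ vectors with an orthonormal basis of their orthogonal complement. The resulting half-open parallelepiped has volume at least $M^{n-d}$. Each of its coordinates ranges over an interval of length at most $b=\|\varphi\|_1+d$. Its translates by digit vectors of the same value are disjoint and lie in a cube of side $m+b$. Each value is thus taken at most $(m+b)^n/M^{n-d}$ times, and
$$|\Xi_n|\ge M^{-d}\Bigl(\frac{mM}{m+b}\Bigr)^n.$$
For a large fixed $m$, the number $\beta=mM/(m+b)$ exceeds $\theta$.

Now put $T_0=mn$ and $A=\{\lfloor\theta^{k+i}\rfloor:0\le i<n\}$. Choose $k$ so large that the elements of $\theta^k\Xi_n$ are more than $T_0$ apart. Then $|\Sigma_{T_0}(A)|\ge|\Xi_n|$. These sums lie in $[0,T_0\theta^{k+n}]$, and $\min A\ge\theta^k/2$. Consequently
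$$\omega(A,T_0)\ge\frac{|\Xi_n|}{2T_0\theta^n+1}=2^{\Omega(n)}.$$
Theorem 2 applies with $r=\Omega(n)$ and a horizon $O(n^7)$. Corollary 1 gives the bound on formulations.

If $\theta$ is algebraic, then $a^n$ times a nonzero difference of elements of $\Xi_n$ is an algebraic integer with conjugates of modulus $2^{O(n)}$. By the norm argument above, the difference has absolute value at least $2^{-O(n)}$. So we may take $k=O(n)$, and the capacities have $O(n)$ bits. A polynomial algorithm would then give polynomial-size circuits for exact cover on every number of points. ∎

## 6. Lot-sizing with side constraints

The Q/R constraints studied in [8] allow at most one setup in any $Q+1$ consecutive periods, and require at least one in any $R+1$ consecutive periods. With these constraints, the relevant quantity becomes the total number of sums,
$$\sigma(A,T)=|\Sigma_T(A)|.$$
In this setting the grid approach of [5, 12] is best possible up to a polynomial, in the following sense.

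**Theorem 5.** *Theorem 3 remains true for $(L)$ with Q/R constraints when $\omega$ is replaced by $\sigma$ throughout. Necessity holds already for $Q=1$ and $R$ equal to the horizon. In particular, polynomial-size extended formulations exist if and only if $\Gamma$ is finite.*

*Proof.* The proof of Property 1 does not change $Y$, so the property still holds. At a vertex, every $P_t$ is therefore an endpoint of some $S_u$, plus or minus an element of $\Sigma_T(A)$. This leaves $O(N\sigma)$ candidate values, where $\sigma=\sigma(A,T)$.

Build a layered graph whose nodes specify $t$, a candidate $P_t\in S_t$ and the time of the latest setup, if any. Its arcs are the admissible choices of $(X_t,Y_t)$. Every path through all layers is a plan, and every vertex of the convex hull is such a path. Shortest paths give the algorithm, and unit flows give an extended formulation of size $(N\sigma)^{O(1)}$.

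For the lower bound, suppose that $T\ge\max\{|A|,2\}$ and $\sigma\ge2(T+1)32^r$. As before, $r\le T$. For some $\ell\le T$, at least $2\cdot32^r$ integers are sums of exactly $\ell$ elements of $A$. Apply Lemma 4 to these integers. For each set $F$ of a 3-family on $r$ points, we can then write
$$v_F=\sum_{i\in F}\varepsilon_i=(a_1+\dots+a_m)-(b_1+\dots+b_m),\qquad m=\ell|F|\le3T,$$
with all terms in $A$.

Create a block of periods with capacities $a_1,b_1,\dots,a_m,b_m$, followed by one separating period with any capacity in $A$. Doing so for all $F$ uses at most $7T^4$ periods. Place all demand in the last period. Let it equal $\sum_i\varepsilon_i$ plus the sum of the $b_j$ over all blocks. With $Q=1$, every term of
$$\Phi=3\sum_t(\alpha_tY_t-X_t)+\sum_{t,\,t+1\text{ in one block}}(1-Y_t-Y_{t+1})+\sum_{t\text{ separating}}Y_t$$
is nonnegative. Up to a constant, $\Phi$ is a sum of positive setup costs. It vanishes exactly when the separating periods have no setup and each block produces at full capacity either in all its $a$-periods or in all its $b$-periods, with no other setup.

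By Lemma 4, such a choice meets the demand exactly when the blocks that use their $a$-periods form an exact cover. So the instance encodes the family. The proofs of Corollary 1 and Theorem 3 now apply with $\sigma$ in place of $\omega$.

Finally, a finite $\Gamma$ has $\sigma(\Gamma,T)\le(T+1)^{|\Gamma|}$. An infinite $\Gamma$ contains $T$ elements each more than twice the previous one, and these have $2^T$ distinct subset sums. ∎

## 7. Conclusion

When demands, costs and the order of the capacities are unrestricted, the width of the capacity set determines the complexity of single-item lot-sizing up to a polynomial. This holds unconditionally for linear formulations, and under (H) for optimization and for support tests with one cost bound. Constraints on the spacing of setups replace the width by the total number of sums.

The polynomials are large, and we make no claim about practical performance. We have not classified production domains with holes, simultaneous bounds on several cost components, or backlogging. It would also be useful to narrow the gap between the exponents of the width in Theorem 1 and Corollary 1.
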